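# Price of Precision in Distributed Inner Products: The Upload–Download Region for Low-Precision Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jia and Jafar showed that Approximate MatDot codes lose their advantage once digits are counted instead of matrix entries. They left open what arbitrary schemes can achieve under this accounting. We settle this for a real inner product, and hence for matrix multiplication carried out entry by entry, when each server returns a vanishing fraction of the desired digits. The two vectors are encoded separately, there is one round, and the number of servers is held fixed while first the precision and then the vector length tend to infinity. Encoders, servers and decoders are otherwise arbitrary, and accuracy is measured by mean absolute error. Let $a,b$ be the uploads to the responding servers and $d$ their download, normalized by the sizes of the inputs and the output. The achievable region is exactly
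$$\frac1a+\frac1b\le1,\qquad \frac1a+\frac1d\le1,\qquad \frac1b+\frac1d\le1.$$
The converse holds even without stragglers. The matching codes, which combine residue arithmetic with alignment along the powers of an algebraic number, tolerate any number of stragglers at the same cost per server. In this regime, the factor of two usually attributed to straggler tolerance is already the price of precision.

## I. Introduction

In coded distributed matrix multiplication (CDMM), two sources send coded shares of their matrices to $N$ servers, and a user recovers the product from any $R$ answers. MatDot codes [2] give each server a fraction $1/p$ of each matrix and achieve $R=2p-1$, about twice what storage alone would require. This is optimal among block-linear codes, and the cut-set bound shows that it is within a factor of two for general codes over finite fields [3]. Approximate MatDot (AMD) codes [4] reach $R=p$ over the reals. Tang et al. [5] had earlier traded numerical range for recovery threshold.

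Wang, Jia and Jafar [1] examined AMD codes in a framework modeled on the Generalized Degrees of Freedom (GDoF) of wireless networks. They found that each uploaded entry needs $p$ times as many digits, which cancels the gain. Their argument concerns one family of codes, with generic evaluation points and independent interference terms. They asked for a more general GDoF theory of distributed computing, and raised the possibility of number-theoretic alignment.

This paper gives such a theory for the regime in which the digits of the product are gathered from many short answers. That regime arises whenever a bounded total download is shared evenly by a growing number of servers. It also arises when high precision is emulated on low-precision hardware. The Chinese remainder theorem is a standard tool for this purpose [6], and Mazumder et al. [7] minimize the number of products over a family of such schemes. Liu [8] characterizes the precision needed by circuits with exact affine operations, a model that excludes nonlinear splitting of the operands. On the coding side, the closest results are the Cross Subspace Alignment (CSA) codes of Jia and Jafar [9], which trade upload for download for a batch of products over a finite field.

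Our main result, Theorem 1, is the exact region of the two upload costs and the download cost for one long real inner product, in the limit of short answers. The converse makes no algebraic assumption. In particular, the servers need not multiply their shares, and the user need not decode linearly. Theorem 2 gives an explicit upload bound for answers of any fixed length.

The proofs borrow several ideas. The codes use redundant residues [10], real interference alignment [11], [12], and a variant of the gadget decomposition used in homomorphic encryption [13]. The download converse follows the layer-by-layer arguments for multilevel diversity coding [14], [15]. The upload converse uses list decoding with side information [16], the discrepancy bound for inner products [17], and the replacement of a function by its dual function, called stashing in [18]. Its decomposition of a nonlinear code by rate is modeled on the Harder–Narasimhan filtration. The main new tool is Proposition 1, a nonlinear counterpart of the fact that the rates of two orthogonal linear codes sum to at most one.

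*Notation:* $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$, and $F_S=(F_i)_{i\in S}$. Logarithms and entropies are in base $B$, so information is measured in digits. For finite-valued random variables, $\imath(X;Y|Z)=\log\frac{\Pr(X|Y,Z)}{\Pr(X|Z)}$ is the information density at the realized values. The distance from $x$ to the nearest integer is $\|x\|_{\mathbb Z}$.

## II. Preliminaries

### A. Residue Codes

Suppose the first input is converted to $k_1$ integer vectors and the second to $k_2$ integer vectors, all of length $n$. Suppose the user can decode from $k_3$ integer bilinear forms in these vectors, given modulo any known integer $P\ge B^w$.

Choose $N$ distinct primes between $B^{w/R}$ and $2^{N+1}B^{w/R}$. Each server receives the vectors modulo its prime and returns the forms modulo that prime. By the Chinese remainder theorem, any $R$ answers suffice. Up to $o(1)$ terms, a server receives $k_1w/R$ and $k_2w/R$ digits per input entry and returns $k_3w/R$ digits.

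### B. Schmidt's Theorem [19]

Let $1,\theta_1,\dots,\theta_m$ be real algebraic numbers that are linearly independent over $\mathbb Q$. For every $\epsilon>0$ there is $c>0$ such that
$$\Big\|\sum_{j=1}^m x_j\theta_j\Big\|_{\mathbb Z}\ge c\,\big(\max_j|x_j|\big)^{-m-\epsilon}\tag{1}$$
for all nonzero $(x_1,\dots,x_m)\in\mathbb Z^m$, and
$$\max_j\|q\theta_j\|_{\mathbb Z}\ge c\,q^{-1/m-\epsilon}\tag{2}$$
for all integers $q\ge1$.

## III. The Price of Precision with Low-Precision Answers

### A. GDoF Framework

Let $\mathbf u,\mathbf v$ be independent and uniform on $[0,1)^n$, and let $z=\langle\mathbf u,\mathbf v\rangle$. Server $i$ receives $F_i=f_i(\mathbf u)$ and $G_i=g_i(\mathbf v)$, and returns a function $Y_i$ of $(F_i,G_i)$. All maps are deterministic and measurable. We normalize the desired precision to one digit. Precision $\nu$ corresponds to replacing $B$ by $B^\nu$.

A profile $(a_i,b_i,d_i)_{i\in[N]}$ is *achievable with recovery threshold $R$* if, for infinitely many $n$, there are schemes for all large $B$ such that:

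- $F_i$, $G_i$ and $Y_i$ take at most $B^{na_i+o(1)}$, $B^{nb_i+o(1)}$ and $B^{d_i+o(1)}$ values, respectively;
- every set of $R$ answers yields an estimate $\hat z$ with $\mathbb E|\hat z-z|\le B^{-1+o(1)}$.

Here $o(1)$ refers to $B\to\infty$ with $n$ fixed. The *costs* and the *granularity* are
$$a=\max_{|S|=R}\sum_{i\in S}a_i,\quad b=\max_{|S|=R}\sum_{i\in S}b_i,\quad d=\max_{|S|=R}\sum_{i\in S}d_i,\quad \delta=\max_i d_i .$$
Without stragglers, $R=N$ and the costs are the totals. Let $\mathcal P$ be the set of finite limits of $(a,b,d)$ along sequences of achievable profiles with $\delta\to0$. Both $N$ and $R$ may vary along the sequence.

This model describes every *entrywise* CDMM scheme. Such a scheme encodes each row of the first matrix and each column of the second on its own, and recovers each output entry from the answers for its row and column. MatDot, AMD and repetition codes are entrywise.

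### B. The GDoF Region

**Theorem 1.**
$$\mathcal P=\Big\{(a,b,d)\in(0,\infty)^3:\ \frac1a+\frac1b\le1,\ \ \frac1a+\frac1d\le1,\ \ \frac1b+\frac1d\le1\Big\}.$$
*Every point of $\mathcal P$ is approached, as $R\to\infty$, by schemes that have equal costs at all servers, work for every $N\ge R$ and every $n$, and meet the error bound for every input.*

**Theorem 2.** *Every achievable profile satisfies the following.*

(i) *For every integer $s\ge1$,*
$$\Big(\frac1a+\frac1b\Big)^{-1}\ge1-\frac1s-s\delta .$$

(ii) *If $R<N$, then every set $S$ of $R+1$ servers satisfies*
$$\frac1{\sum_{i\in S}a_i}+\frac1{\sum_{i\in S}b_i}\le1 .$$

The first inequality of Theorem 1 follows from Theorem 2(i) by letting $\delta\to0$ and then $s\to\infty$. The Appendix proves Theorem 2 and the two inequalities involving $d$. We describe the ideas here.

If a set of servers cannot determine the leading digits of $\mathbf u$, its answers reveal almost nothing about the later digits of $z$. Suppose a fraction $x$ of the servers is needed to determine some digit of $\mathbf u$. That digit then costs $1/x$ in upload. The corresponding digit of $z$ must come from the remaining servers, so it costs $1/(1-x)$ in download.

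For the upload bound, observe that losing a short answer leaves only a short list of candidates for $z$. One parity check across $s$ instances resolves these lists. Hence any scheme with short answers can be made to tolerate a straggler at little cost. Proposition 1 then bounds the sum of the rates of its two encoders.

### C. Achievability

Fix integers $k\ge l\ge2$ and $\epsilon>0$. Put $\theta=2^{1/k}$ and $w=1/k+1/l+\epsilon$.

**Lemma 1.** *Let $j\in[2:k]$ and $X=B^{1/j}$. Uniformly over $\xi\in[0,1]$, there are integers $x_0,\dots,x_{j-1}$ of magnitude at most $B^{1/j+o(1)}$ with*
$$\Big|\xi-X^{-1}\sum_{c<j}x_c\theta^c\Big|\le B^{-1+o(1)}.$$

*Proof.* The vectors $\big(X^{j-1}\sum_{c<j}x_c\theta^c,\ x_1/X,\dots,x_{j-1}/X\big)$ with integer $x_c$ form a lattice of covolume one. By (1), its shortest nonzero vector has length at least $X^{-o(1)}$. By Minkowski's second theorem, its last successive minimum, and hence its covering radius, is at most $X^{o(1)}$. Take the lattice point nearest to $(X^j\xi,0,\dots,0)$. ∎

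**Small upload.** Apply Lemma 1 to the entries of $\mathbf u$ with $j=l$ and to those of $\mathbf v$ with $j=k$. This gives $\mathbf x,\mathbf y\in\mathbb Z[\theta]^n$, described by $l$ and $k$ integer vectors, with
$$\big|z-B^{-1/k-1/l}\langle\mathbf x,\mathbf y\rangle\big|\le B^{-1+o(1)}.$$
Since $\theta^k=2$, the $kl$ cross terms align along $1,\theta,\dots,\theta^{k-1}$. The $k$ coefficients are integer bilinear forms of magnitude at most $B^{1/k+1/l+o(1)}$, so their residues modulo $P\ge B^w$ determine them. The residue code has costs $(lw,kw,kw)$. Exchanging the inputs gives $(kw,lw,kw)$.

**Small download.** Apply Lemma 1 to $\mathbf u$ with $j=k$ and $X=B^{1/k}$, obtaining $\mathbf x\in\mathbb Z[\theta]^n$. Convert $\mathbf v$ to the vectors $\mathbf y_c=\lfloor B\theta^c\mathbf v\rfloor$ for $c\in[0:k-1]$.

For $j\in[0:l-1]$, write $\theta^j\mathbf x=\sum_{c<k}\mathbf x_c^{(j)}\theta^c$. The vectors $\mathbf x_c^{(j)}$ are integer linear functions of the $k$ coefficient vectors of $\mathbf x$. Use the $l$ forms $z_j=\sum_c\langle\mathbf x^{(j)}_c,\mathbf y_c\rangle$. They satisfy
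$$|z_j/X-\theta^jBz|\le C,\tag{3}$$
where $C=B^{o(1)}$ does not depend on the inputs.

The user knows each $z_j/X$ modulo $P/X\ge B^{1/l+\epsilon}$, and outputs any $\hat z\in[0,n]$ consistent with these residues and (3). There are then integers $q_j$ with
$$|\theta^jB(\hat z-z)-q_jP/X|\le2C .$$
For large $B$, it follows that $|q_0|\le B^{1-1/l}$ and that $\|q_0\theta^j\|_{\mathbb Z}\le B^{-1/l-\epsilon+o(1)}$ for all $j\in[l-1]$. If $q_0\ne0$, then (2) makes one of these distances at least $B^{-1/l-o(1)}$, a contradiction. Thus $q_0=0$ and $|\hat z-z|\le2C/B$. The costs are $(kw,kw,lw)$.

**The whole region.** All three codes have $\delta\le kw/R$. Let $R\to\infty$ and $\epsilon\to0$, and let $k/(k+l)$ approach any $x\in[1/2,1)$. We obtain the point $(1/x,\,1/(1-x),\,1/(1-x))$ and its permutations. Any $(a,b,d)$ satisfying the three inequalities dominates one of these points, with $x=\max\{1/a,1/b,1/d,1/2\}$. Padding the costs evenly over the servers completes the proof of achievability. ∎

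## IV. Observations

Table I compares these codes with those analyzed in [1], at precision $\nu$. The point $(2,2,2)$ is already attained by the classical residue code for the exact integer product. Theorem 1 shows that, in the limit of short answers, no scheme lowers one of its three costs without raising both of the others.

| Scheme | Recovery threshold | Upload per server, per input entry | Total download |
|---|---|---|---|
| Repetition | $1$ | $\nu$ | $\nu$ |
| MatDot | $2p-1$ | $\nu/p$ | $(2p-1)\nu$ |
| AMD | $p$ | $\nu$ | $p^2\nu$ |
| Classical residue code | $2p$ | $\nu/p$ | $2\nu$ |
| Section III-C, any $a\ge2$ (limiting costs) | $R$ | $a\nu/R$ | $a\nu/(a-1)$ |

*Table I. Costs in digits. The first three rows are from [1].*

The converse is not a consequence of short answers alone. If the task were $K$ unrelated inner products, each to $1/K$ digits, assigning one to each server would give normalized costs $(1,1,1)$ at granularity $1/K$. The extra cost comes from the digits belonging to a single number. Once it is paid, tolerating stragglers only requires additional servers of the same size.

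For a large batch over a finite field, the costs of CSA codes [9], counted over the responding servers, approach $(\ell+1,\ell+1,1+1/\ell)$ for integers $\ell\ge1$. By Theorem 1, the same curve is achievable for a single real product, for every real $\ell\ge1$, and is optimal there.

Theorem 2(ii) addresses the possibility, raised in [1], that special evaluation points could rescue AMD codes. In our model, if $a_i,b_i\le1/p$ and even one straggler is tolerated, then $R\ge2p-1$. This holds at any finite download precision.

Theorem 2 also covers jointly encoded $\lambda\times n$ and $n\times\lambda$ matrices with $\lambda$ fixed. The trace of their product is an inner product of length $\lambda n$, and $\delta$ becomes the length of the longest complete answer.

## V. Conclusion

With short answers, the cost region of a long real inner product is given by three pairwise inequalities, and it is the same with or without stragglers. The result is asymptotic, and the upload converse gives no practical estimate of the required length or precision. We have not determined the exact region at a fixed positive granularity. We have also not proved the download inequalities for schemes that encode several rows jointly, or any converse for joint encoding with outer dimensions that grow with $n$.

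## VI. Appendix

Except in the proof of Theorem 2(ii), we discard all but $R$ servers. Thus $R=N$, and $a,b,d$ bound the total costs.

### A. The Download Bounds

Fix an integer $M\ge4$ and an admissible length $n>2M$. In this subsection, asymptotic notation refers to $B\to\infty$. Put $T=\lceil B^{1/M}\rceil$ and $\tilde z=z+\Theta/B$, where $\Theta$ is independent and uniform on $[0,1]$. Define the prefixes
$$U_i=\lfloor T^i\mathbf u\rfloor,\qquad Z_i=\lfloor T^i\tilde z\rfloor,\qquad i\in[0:M].$$

For a value of $\mathbf u$ and a set $S\subseteq[N]$, let $\psi(S)$ be the largest $i$ for which the realized $U_i$ has probability at least $B^{-2}$ given the realized $F_S$. There are boundedly many possible functions $\psi$. Condition $\mathbf u$ on the event $\mathcal T$ that the most likely one occurs, and pass to a subsequence of $B$ on which this function is constant. Also replace the density of $\mathbf v$ by a fixed smooth density supported inside the cube.

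These changes multiply the mean absolute error by $O(1)$. We have $\psi(\emptyset)=0$, and under the new law
$$H(U_i|U_{i-1})=\frac nM+o(1),\qquad H(U_i|F_S)\le2\ \text{ for } i\le\psi(S),\tag{4}$$
$$H(Z_M|Y_{[N]})=o(1).\tag{5}$$
For (5), note that the integer $Z_M-\lfloor T^M\hat z\rfloor$ has mean absolute value at most $B^{o(1)}$.

**Lemma 2.** *If $\psi(S)+2\le i<M$, then $H(Z_{i+1}|Z_i,F_S,\mathbf v)=1/M+o(1)$.*

*Proof.* Let $j=\psi(S)+1$, and let $\mathbf u'$ be a conditionally independent copy of $\mathbf u$ given $F_S$. Given $F_S$, each value of $U_j$ now has probability at most $B^{-2}/\Pr(\mathcal T|F_S)$, where the denominator refers to the original law. Since $\mathbb E[1/\Pr(\mathcal T|F_S)\mid\mathcal T]\le1/\Pr(\mathcal T)$, we get
$$\Pr(\|\mathbf u-\mathbf u'\|_\infty\le T^{-j})=O(B^{-2}).$$
The characteristic function of $\mathbf v$ decays faster than any power. Hence, uniformly for $|\omega|\ge T^{j+1/2}$,
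$$\mathbb E\big|\mathbb E[e^{\mathrm i\omega z}\mid F_S,\mathbf v]\big|^2=\mathbb E\,e^{\mathrm i\omega\langle\mathbf u-\mathbf u',\mathbf v\rangle}=O(B^{-2}).$$

Let $\rho$ be the density of $\tilde z$ given $(F_S,\mathbf v)$. Take a fixed Schwartz function whose Fourier transform is $1$ on $[-1,1]$, and dilate it to a function $\phi$ whose transform is $1$ for $|\omega|\le T^{j+1/2}$. The density of $\Theta/B$ has squared $L^2$ norm $B$, so Plancherel's identity gives $\mathbb E\|\rho-\rho*\phi\|_2^2=O(1/B)$. Also, $\|(\rho*\phi)'\|_1=O(T^{j+1/2})$.

On $[0,n+1]$, the density $\rho$ is therefore within expected $L^1$ distance $O(B^{-1/2}+T^{j+1/2-i})=o(1)$ of a function that is constant on the cells of $Z_i$. Given $(Z_i,F_S,\mathbf v)$, the variable $Z_{i+1}$ is thus within expected total variation distance $o(1)$ of uniform on its $T$ values. ∎

Lemma 2 and (5) imply $\psi([N])\ge M-2$. Let $S_x$ contain each server independently with probability $x$. For $i\in[M-2]$, let $x_i$ be the least $x$ with $\Pr(\psi(S_x)\ge i)=1-1/M$. Then $0<x_1\le\dots\le x_{M-2}<1$. Define
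$$A_i(x)=\frac{\mathbb E\,H(F_{S_x}|U_i)}{x},\qquad D_i(x)=\frac{\mathbb E\,H(Y_{[N]}|Y_{S_x},Z_i,\mathbf v)}{1-x}.$$
By submodularity of entropy, the first numerator is concave and the second is convex. They vanish at $0$ and at $1$, respectively. Hence $A_i$ and $D_i$ are nonincreasing in $x$. They are at most $na+o(1)$ and $d+o(1)$.

By (4),
$$A_{i-1}(x_i)-A_i(x_i)\ge\frac{(1-1/M)(n/M-2)}{x_i}-o(1).$$
Summing over $i$ and using monotonicity gives
$$a\ge\Big(1-\frac1M\Big)\Big(\frac1M-\frac2n\Big)\sum_{i=1}^{M-2}\frac1{x_i}.\tag{6}$$

Next let $h(S)=H(Z_{i+2}|Z_{i+1},Y_S,\mathbf v)$. By Lemma 2, $h(S)\ge1/M-o(1)$ whenever $\psi(S)<i$. For $S=S_{x_i}$, this event has probability $1/M$. Adding server $k$ changes $h$ by at most $d_k+o(1)$, so the Efron–Stein inequality bounds the variance of $h(S_{x_i})$ by $d\delta+o(1)$. Chebyshev's inequality and (5) now give
$$D_{i+1}(x_i)-D_{i+2}(x_i)=\frac{\mathbb E\,h(S_{x_i})-o(1)}{1-x_i}\ge\frac{1/M-\sqrt{Md\delta}}{1-x_i}-o(1).$$
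Summing as before,
$$d\ge\Big(\frac1M-\sqrt{Md\delta}\Big)\sum_{i=1}^{M-2}\frac1{1-x_i}.\tag{7}$$

By Cauchy–Schwarz, the reciprocals of the sums in (6) and (7) add up to at most $1/(M-2)$. Letting $n\to\infty$, we obtain, whenever $M^3d\delta<1$,
$$\frac{1-1/M}{a}+\frac{1-\sqrt{M^3d\delta}}{d}\le\frac M{M-2}.$$
Let $\delta\to0$ and then $M\to\infty$. This proves $1/a+1/d\le1$ on $\mathcal P$. The bound for $b$ follows by symmetry. ∎

### B. Functions That Survive the Loss of Any Server

Consider a sequence of instances, with $N$ fixed, $B\ge3$, and a parameter $\Lambda\to\infty$. In each instance, $\mathsf U$ and $\mathsf V$ are independent and uniform on finite sets $\mathcal W$ and $\mathcal W'$ of size at most $B^\Lambda$. The shares are $F_i=f_i(\mathsf U)$ and $G_i=g_i(\mathsf V)$. In this subsection, a *bounded* function is a complex function of modulus at most one.

- The set $\mathcal W$ is *$r$-spread* if it maximizes $|\mathcal A|/\prod_i|f_i(\mathcal A)|^r$ among its nonempty subsets $\mathcal A$. For $\mathcal W'$, use the maps $g_i$.
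- A quantity is *noticeable* if, for some fixed $c>0$, it is eventually at least $B^{-\Lambda^{1-c}}$. A product of boundedly many noticeable quantities is noticeable.
- A *$j$-free product* is a function $\alpha(\mathsf U)\beta(\mathsf V)\prod_{i\ne j}K_i(F_i,G_i)$ with bounded factors.
- A function $\Phi(\mathsf U,\mathsf V)$ of modulus one is *robust* if, for every $j$ and every noticeable $\epsilon$, it is eventually within $L^1$ distance $\epsilon$ of a linear combination of $j$-free products. The reciprocal of the sum of the absolute values of the coefficients must be noticeable.

**Proposition 1.** *Fix $r,r'\in(0,1]$ with $r+r'>1$. If $\mathcal W$ is $r$-spread, $\mathcal W'$ is $r'$-spread, and $\Phi$ is robust, then*
$$\operatorname{disc}(\Phi):=\max_{\alpha,\beta\ \mathrm{bounded}}|\mathbb E[\Phi\,\alpha(\mathsf U)\beta(\mathsf V)]|\ge B^{-o(\Lambda)}.$$

Spreadness enters only through the following inequality of Brascamp–Lieb type.

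**Lemma 3.** *If $\mathcal W$ is $r$-spread and $\varphi_i\ge0$, then*
$$\mathbb E\prod_i\varphi_i(F_i)\le2^N\prod_i\big(\mathbb E\varphi_i(F_i)\big)^r(\max\varphi_i)^{1-r}.$$

*Proof.* Let $\pi_i$ be uniform on $f_i(\mathcal W)$. Spreadness gives $\Pr(F_i\in S_i\ \forall i)\le\prod_i\pi_i(S_i)^r$. Excluding a single value $x$ at a single server gives $\Pr(F_i=x)\ge1-(1-\pi_i(x))^r\ge r\pi_i(x)$. Since $r^{-r}\le2$,
$$\Pr(F_i\in S_i\ \forall i)\le2^N\prod_i\Pr(F_i\in S_i)^r.$$
Apply this to the level sets $\{\varphi_i>t_i\}$, integrate over the $t_i$, and use Jensen's inequality. ∎

To prove Proposition 1, suppose that $\operatorname{disc}(\Phi)\le B^{-\gamma\Lambda}$ along a subsequence, with $\gamma>0$ fixed. Put $\kappa=16N/(r+r'-1)$, fix an integer $L>1+2N\kappa/\gamma$, and let $\Delta=\Lambda/L^2$.

Discarding an event of probability $O(B^{-\Delta})$ preserves the noticeability of the expectation of a bounded function. The argument has boundedly many steps. We pass to a further subsequence whenever we choose among boundedly many alternatives.

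**Ladders.** A *ladder* for server $i$ consists of the following.

- Finite-valued *rungs* $(P_t,Q_t)$ for $t\in[0:L]$. The variable $P_0$ is generated from $F_i$, and $Q_L$ from $G_i$, each with its own independent randomness. Each $P_t$ is a function of $P_{t-1}$, and each $Q_{t-1}$ is a function of $Q_t$. Both $P_L$ and $Q_0$ are constant.
- Bounded *kernels* $K_t(P_{t-1},Q_t)$ for $t\in[L]$.
- Nonnegative *budgets* $p_t,q_t$, with $p_0=q_L=\Lambda$ and $p_L=q_0=0$.

Fixing the value of any one rung fixes one argument of every kernel. We add the subscript $i$ when several ladders are in use.

A *configuration* consists of a ladder for each server and two bounded weights. The left weight $\alpha$ is a function of $(\mathsf U,P_{1,0},\dots,P_{N,0})$. It must vanish unless $\imath(F_i;P_{i,t})\le p_{i,t}$ for all $i,t$. The right weight $\beta$ is a function of $(\mathsf V,Q_{1,L},\dots,Q_{N,L})$. It must vanish unless $\imath(G_i;Q_{i,t})\le q_{i,t}$ for all $i,t$. The left variables are independent of the right variables. The *product* of the configuration is
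$$\Pi=\alpha\beta\prod_{i,t}K_{i,t}.$$

A budget of $\Lambda$ imposes no restriction. Hence any bounded function of $(P_0,Q_L)$ is the kernel $K_1$ of a *trivial ladder*, in which $P_1$ is constant, $Q_1=Q_L$, the other kernels are $1$, and the interior budgets are $\Lambda$.

The *potential* of a ladder is $\sum_{t=1}^{L-1}(tp_t+(L-t)q_t)$. The ladder is *cheap* if $\sum_{t=1}^{L-1}(p_t+q_t)\le\kappa\Lambda$.

**Splits.** A *split* of $K_t$ with costs $c,c'\ge0$ consists of two new finite-valued variables and two bounded functions. The variable $P^*$ is generated from $P_{t-1}$ with fresh randomness and determines $P_t$. The variable $Q^*$ is generated from $Q_t$ with fresh randomness and determines $Q_{t-1}$. The functions $\Gamma(P_{t-1},P^*,Q^*)$ and $\Gamma'(P^*,Q^*,Q_t)$ must make $|\mathbb E K_t\Gamma\Gamma'|$ noticeable, and $\Gamma\Gamma'$ must vanish unless
$$\imath(P_{t-1};P^*|P_t)\le c\quad\text{and}\quad\imath(Q_t;Q^*|Q_{t-1})\le c'.$$

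The split is *profitable* if, for some $t'\in\{t-1,t\}\cap[L-1]$, replacing $(p_{t'},q_{t'})$ by
$$(p_t+c+\Delta,\ \ q_{t-1}+c'+\Delta)\tag{8}$$
lowers the potential by at least $\Delta$. Whether a kernel has a profitable split depends only on that kernel and on the rungs and budgets of its own ladder.

**Lemma 4.** *If $|\mathbb E\Pi|$ is noticeable and some ladder is not cheap, then some kernel of some server has a profitable split.*

*Proof.* For each $i$ and $t\in[L]$, define
$$W_{i,t}=\big((P_{k,t-1})_{k<i},(P_{k,t})_{k\ge i}\big),\qquad W'_{i,t}=\big((Q_{k,t-1})_{k\le i},(Q_{k,t})_{k>i}\big).$$
Let $c_{i,t}$ be the least nonnegative multiple of $\Delta$ that is at least $\imath(P_{i,t-1};W_{i,t}|P_{i,t})$. Define $c'_{i,t}$ in the same way from $\imath(Q_{i,t};W'_{i,t}|Q_{i,t-1})$. In this proof, $c_t,c'_t,p_t,q_t$ denote sums over the servers.

Write $\mathbf P_t=(P_{i,t})_{i\in[N]}$. The chain rule gives
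$$\sum_{t'>t}\sum_i\imath(P_{i,t'-1};W_{i,t'}|P_{i,t'})=\log\frac{\Pr(\mathbf P_t)}{\prod_i\Pr(P_{i,t})}.\tag{9}$$
Fix a value $\mathbf x$ of $\mathbf P_t$. Apply Lemma 3 with $\varphi_i(f)=\Pr(x_i|F_i=f)$, set to zero wherever it exceeds $B^{p_{i,t}}\Pr(x_i)$. The ladders are independent given the inputs, so
$$\Pr(\mathbf P_t=\mathbf x,\ \alpha\ne0)\le2^NB^{(1-r)p_t}\prod_i\Pr(x_i).$$
Summing over $\mathbf x$, the probability that $\alpha\ne0$ and (9) exceeds $(1-r)p_t+\Delta$ is at most $2^NB^{-\Delta}$. Moreover, each information density is below $-\Delta$ with probability at most $B^{-\Delta}$.

Set $\alpha$ to zero on these events, and treat $\beta$ in the same way. Wherever the weights are nonzero, we now have
$$\sum_{t'>t}c_{t'}\le(1-r)p_t+2NL\Delta,\qquad \sum_{t'\le t}c'_{t'}\le(1-r')q_t+2NL\Delta.\tag{10}$$
In particular, the arrays $(c_{i,t})$ and $(c'_{i,t})$ take boundedly many values. Restrict $\alpha$ and $\beta$ to one value of each, chosen so that $|\mathbb E\Pi|$ remains noticeable.

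Fixing $(W_{i,t},W'_{i,t})$ fixes one argument of every kernel other than $K_{i,t}$. The other factors of $\Pi$ then separate into a left function and a right function. Average the left function given $(P_{i,t-1},W_{i,t})$ and the right function given $(Q_{i,t},W'_{i,t})$. This yields
$$\mathbb E\Pi=\mathbb E\big[K_{i,t}\,\Gamma(P_{i,t-1},W_{i,t},W'_{i,t})\,\Gamma'(W_{i,t},W'_{i,t},Q_{i,t})\big].$$
Generate $P^*$ from the conditional law of $W_{i,t}$ given $P_{i,t-1}$, and $Q^*$ from that of $W'_{i,t}$ given $Q_{i,t}$. The expectation is unchanged. Thus every $K_{i,t}$ has a split with costs $(c_{i,t},c'_{i,t})$.

Suppose none of these splits is profitable. Considering the two choices of $t'$ gives
$$tc_{i,t}+(L-t+1)c'_{i,t}+(L+1)\Delta\ \ge\ \max\{(L-t)(q_{i,t}-q_{i,t-1}),\ (t-1)(p_{i,t-1}-p_{i,t})\}.$$
When a choice of $t'$ is unavailable, the corresponding term on the right is zero.

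Put $\bar p=\sum_{t=1}^{L-1}p_t$ and $\bar q=\sum_{t=1}^{L-1}q_t$. Summed over $i$ and $t$, the two terms on the right give $\bar q$ and $\bar p$. By (10), the sum of the left sides is at most $(1-r)\bar p+(1-r')\bar q+8N\Lambda$. Therefore
$$(r+r'-1)\max\{\bar p,\bar q\}\le8N\Lambda .$$
This makes every ladder cheap, a contradiction. ∎

**Moves.** Let $\Psi$ be either $1$ or $\Phi$, and suppose $|\mathbb E\Psi\Pi|$ is noticeable. Let $\Pi^-$ be the product with one kernel $K_t$ omitted. To *dualize* that kernel is to replace it by
$$\overline{\mathbb E[\Psi\Pi^-\mid P_{t-1},Q_t]}.$$
The new kernel is bounded. By Cauchy–Schwarz, the new correlation is at least $|\mathbb E\Psi\Pi|^2$, so it is noticeable.

**Lemma 5.** *Suppose a kernel that has just been dualized has a profitable split. Then there is a configuration with noticeable correlation with $\Psi$, in which the potential of that ladder is lower by at least $\Delta$ and all other ladders are unchanged.*

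*Proof.* Given $(P_{t-1},Q_t)$, the pair $(P^*,Q^*)$ is independent of all earlier variables. Hence
$$\mathbb E[\Psi\Pi^-\overline{\Gamma\Gamma'}]=\overline{\mathbb E[K_t\Gamma\Gamma']},$$
which has noticeable modulus.

Append $P^*$ to $P_0,\dots,P_{t-1}$, and append $Q^*$ to $Q_t,\dots,Q_L$. This does not change their information densities with $F_i$ and $G_i$. Insert the rung $(P^*,Q^*)$ between rungs $t-1$ and $t$, with kernels $\overline\Gamma$ and $\overline{\Gamma'}$ in place of $K_t$. In terms of the original variables,
$$\imath(F_i;P^*)=\imath(F_i;P_t)+\imath(P_{t-1};P^*|P_t)+\log\frac{\Pr(P^*|F_i,P_t)}{\Pr(P^*|P_{t-1})}.$$
The last ratio has mean at most one, so its logarithm exceeds $\Delta$ with probability at most $B^{-\Delta}$. The same holds on the right. After the weights are set to zero on these events and wherever a cost constraint of the split fails, the new rung obeys the budgets (8).

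Finally, delete the old rung $t'$ and multiply the two kernels adjacent to it. The new rung takes the index $t'$. ∎

We call this operation a *move*. Potentials are nonnegative, and a trivial ladder has potential at most $L^2\Lambda$. Hence a ladder that starts out trivial undergoes at most $L^4$ moves.

**Lemma 6.** *Suppose $|\mathbb E\Pi|$ is noticeable, the ladder of server $j$ is not cheap, and the other ladders are trivial. Then a kernel of server $j$ has a profitable split.*

*Proof.* With $\Psi=1$, dualize all kernels of the other servers, one after another, and apply Lemma 4. If the kernel it provides belongs to server $j$, we are done. Otherwise, return to the configuration obtained just after that kernel was dualized, and make a move. Then repeat. The ladder of server $j$ never changes, and the other servers can make at most $NL^4$ moves in total. ∎

*Proof of Proposition 1.* Robustness with $\epsilon=1/2$ gives a configuration of trivial ladders for which $|\mathbb E\Phi\Pi|$ is noticeable.

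Suppose the ladder of some server $j$ is not cheap. With $\Psi=\Phi$, dualize its kernels one after another. Approximate $\Phi$ by a combination of $j$-free products, with error at most half the current correlation. Some $j$-free product $\Xi$ then makes $|\mathbb E\,\Xi\Pi|$ noticeable.

The function $\Xi\Pi$ is itself the product of a configuration. In it, server $j$ keeps its ladder, and each other server $k$ has a trivial ladder on $\big((F_k,P_{k,0}),(G_k,Q_{k,L})\big)$. By Lemma 6, one of the dualized kernels of server $j$ has a profitable split. Discard this auxiliary configuration. Return to the configuration obtained just after that kernel was dualized against $\Phi$, and make a move with $\Psi=\Phi$.

After at most $NL^4$ repetitions, all ladders are cheap and $|\mathbb E\Phi\Pi|$ is still noticeable. For each server, choose an interior rung $t_i$ with $p_{i,t_i}+q_{i,t_i}\le\kappa\Lambda/(L-1)$. On the event that these rungs take given values $(x_i,y_i)_{i\in[N]}$, the product $\Pi$ separates into left and right factors. The contribution of this event to $\mathbb E\Phi\Pi$ has the form $\mathbb E[\Phi\,\alpha'(\mathsf U)\beta'(\mathsf V)]$, and the budgets give
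$$|\alpha'|\le\prod_iB^{p_{i,t_i}}\Pr(x_i),\qquad|\beta'|\le\prod_iB^{q_{i,t_i}}\Pr(y_i).$$
Summing over all values,
$$|\mathbb E\Phi\Pi|\le B^{N\kappa\Lambda/(L-1)}\operatorname{disc}(\Phi)\le B^{-\gamma\Lambda/2}.$$
This contradicts noticeability. ∎

### C. Proof of Theorem 2

We first prove (i), and may assume that its right side is positive. Fix a small $\eta>0$, and put $\mu=1-s\delta-2\eta$ and $\varepsilon=B^{-\eta/2}$. Let $n\to\infty$ through the admissible lengths. For each $n$, take $B$ so large that all factors below that depend only on $n$ and the fixed parameters are $B^{o(1)}$.

**Step 1: Replacing a missing answer.** A *block* $\mathbf U$ consists of $s$ independent copies of $\mathbf u$ as rows. A block $\mathbf V$ consists of $s$ independent copies of $\mathbf v$ as columns. Run the scheme on all $s^2$ pairs.

For $\boldsymbol\lambda\in[0,1]^s$, let $\sigma(\mathbf U)$ be $\boldsymbol\lambda^T\mathbf U$ rounded to multiples of $1/B$. It has at most $n+o(1)$ digits. For a column $\mathbf v$, the *hint* is $\sigma(\mathbf U)\mathbf v$, also rounded to a multiple of $1/B$.

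If server $j$ is missing, try all its possible answers. This gives a list of at most $B^{s\delta+o(1)}$ candidates for $\mathbf U\mathbf v$, and the list does not depend on $\boldsymbol\lambda$. By Markov's inequality, some candidate is within $B^{-1+\eta}$ in every coordinate, except with probability $B^{-\eta+o(1)}$. Select the candidate $\hat{\mathbf z}$ for which $\boldsymbol\lambda^T\hat{\mathbf z}$ is closest to the hint. Outside the exceptional event,
$$|\boldsymbol\lambda^T(\hat{\mathbf z}-\mathbf U\mathbf v)|=O(B^{-1+\eta}).$$
For uniform $\boldsymbol\lambda$, a fixed candidate with a coordinate error above $B^{-\mu}$ meets this bound with probability $O(B^{\mu-1+\eta})$. The union bound over the list is $B^{-\eta+o(1)}$.

We can therefore fix $\boldsymbol\lambda$ and a set of *bad* pairs $(\mathbf U,\mathbf V)$, of probability at most $\varepsilon$, with the following property. For every other pair and every $j$, the hints and the answers of the servers other than $j$ give all entries of $\mathbf{UV}$ to within $B^{-\mu}$.

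**Step 2: Reducing the failure probability.** Let $J$ be the power of two in $[n,2n)$. Take independent blocks $\mathsf U=(\mathbf U_k)_{k\in[J]}$ and $\mathsf V=(\mathbf V_k)_{k\in[J]}$. The target
$$\mathsf z=\sum_k\operatorname{tr}(\mathbf U_k\mathbf V_k)$$
is an inner product of length $m=Jsn$. Let $f_i(\mathsf U)$ and $g_i(\mathsf V)$ denote all the shares of server $i$.

For each power of two $w\in[\sqrt J,J]$, put $\tau=\lceil w/\ln^2J\rceil$ and cut $[J]$ into intervals of length $w$. The *checks* of $\mathsf U$ are the sums $\sum_{k\in I}k^t\mathbf U_k$, for all these intervals $I$ and all $t\in[0:2\tau-1]$, rounded to multiples of $1/B$. Define the checks of $\mathsf V$ in the same way. Over all $w$, the checks have $O(m/\ln J)=o(m)$ digits.

Call a block $\mathbf V$ *heavy* if it forms a bad pair with a random $\mathbf U$ with probability above $\sqrt\varepsilon$. Call it *spoiled* for a tuple $\mathbf U_I$ if it is not heavy and forms bad pairs with at least $\tau$ members of the tuple. A random block is heavy with probability at most $\sqrt\varepsilon$. It is spoiled for a random tuple with probability at most $2^w\varepsilon^{\tau/2}$.

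Call $\mathsf V$ *typical* if none of its blocks is heavy. Call $\mathsf U$ *typical* if, for every $w$ and $I$, a random block is spoiled for $\mathbf U_I$ with probability at most $\varepsilon^{\tau/4}$. By Markov's inequality, both are typical with probability $1-B^{-\Omega(1)}$.

Let $\mathcal E_w$ be the event that both are typical and that, for some interval $I$ of length $w$, at least $\tau$ blocks of $\mathbf V_I$ are spoiled for $\mathbf U_I$. The blocks of $\mathsf V$ are independent, so
$$\Pr(\mathcal E_w)\le J2^w\varepsilon^{\tau^2/4}.\tag{11}$$

The *side information* of $\mathsf V$ consists of its checks and its typicality. That of $\mathsf U$ consists of its checks, its typicality, and all the $\sigma(\mathbf U_k)$. They have at most $o(m)$ and $m/s+o(m)$ digits, respectively.

Fix typical values of the side information, a scale $w$, and a missing server $j$. Give the user the other servers' answers and the hints, for all pairs $(\mathbf U_k,\mathbf V_l)$ with $k,l$ in the same interval $I$. Also give, for each $I$, the rounded products of its checks of $\mathsf U$ with each $\mathbf V_l$, and of each $\mathbf U_k$ with its checks of $\mathsf V$, for $k,l\in I$. These data have $O(nw)$ digits. Since the side information is fixed, each item is a function of $\mathsf U$ alone, of $\mathsf V$ alone, or of the shares of one server other than $j$.

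Outside $\mathcal E_w$, the data determine an estimate $\hat{\mathsf z}\in[0,m]$ with
$$|\hat{\mathsf z}-\mathsf z|\le B^{-\mu+o(1)}.\tag{12}$$
To see this, take an unspoiled $\mathbf V_l$. Step 1 estimates all but fewer than $\tau$ of the matrices $(\mathbf U_k\mathbf V_l)_{k\in I}$, and $2\tau$ power sums of this sequence are known to within $B^{-1+o(1)}$. Two sequences consistent with this information differ by at most $2B^{-\mu}$ outside fewer than $2\tau$ positions. A Vandermonde system then bounds their difference at those positions by $B^{-\mu+o(1)}$. For each fixed $k$, the same argument with the checks of $\mathsf V$ repairs the fewer than $\tau$ spoiled positions $l$. This proves (12).

**Step 3: Partitioning into spread sets.** Let $\Omega_0=\lfloor B^{\mu-\eta}\rfloor$, and put
$$\Lambda=m\log\Omega_0\asymp n^2,\qquad\Phi=e^{2\pi\mathrm i\Omega_0\mathsf z}.$$
Condition on the fractional parts of $\Omega_0\mathsf U$ and $\Omega_0\mathsf V$. By (11) and Markov's inequality, these can be chosen so that the inputs are typical with probability $1-o(1)$, and $\Pr(\mathcal E_w)\le\varepsilon^{\tau^2/5}/n$ for all $w$.

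The inputs are now independent and uniform on shifted grids of $B^\Lambda$ points each. Up to row and column factors of modulus one, $\Phi$ is the character table of $(\mathbb Z/\Omega_0\mathbb Z)^m$, whose operator norm is $B^{\Lambda/2}$. On any product of subsets $\mathcal W\times\mathcal W'$, it follows that
$$\operatorname{disc}(\Phi)\le\sqrt{B^\Lambda/(|\mathcal W||\mathcal W'|)}.\tag{13}$$

Fix an integer $M$. We build nested partitions of the left grid at levels $0,\dots,M$. Level $0$ is the partition by side information. To obtain level $i$, take each piece of level $i-1$ and repeatedly remove, from what remains of it, a nonempty subset maximizing $|\mathcal A|/\prod_k|f_k(\mathcal A)|^{i/M}$. Every piece of level $i$ is then $(i/M)$-spread.

Let $\mathcal W_i$ be the piece of level $i$ that contains $\mathsf U$, and put
$$h_i=\mathbb E\log|\mathcal W_i|,\qquad e_i=\mathbb E\sum_k\log|f_k(\mathcal W_i)|.$$
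Let $\mathcal R\subseteq\mathcal W_{i-1}$ be the set that remained just before $\mathcal W_i$ was removed. Since $\mathcal R$ competed in the maximization,
$$\log|\mathcal W_i|-\frac iM\sum_k\log|f_k(\mathcal W_i)|\ \ge\ \log|\mathcal R|-\frac iM\sum_k\log|f_k(\mathcal W_{i-1})|.$$
Within a parent piece of size $q$, the mean of $\log(|\mathcal R|/q)$ is at least $q^{-1}\log(q!/q^q)\ge-1$. Hence
$$h_{i-1}-h_i\le\frac iM(e_{i-1}-e_i)+1.\tag{14}$$

Partition the right grid in the same way, using primes for its quantities. Then
$$e_0\le ma+o(m),\quad e_0'\le mb+o(m),\quad h_0\ge\Lambda-\frac ms-o(m),\quad h'_0\ge\Lambda-o(m).\tag{15}$$

**Step 4: Applying Proposition 1.** We claim that
$$h_i+h'_{M+1-i}\le\Lambda+o(m)\qquad\text{for all }i\in[M].\tag{16}$$
Call a pair of pieces at these two levels *good* if both pieces are typical and every $\mathcal E_w$ has conditional probability at most $\varepsilon^{\tau^2/5}$ on their product. There are $O(\ln n)$ scales $w$, so the pair containing the inputs is good with probability $1-o(1)$.

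We verify that $\Phi$ is robust along any sequence of good pairs. Fix $j$ and a target error $B^{-n^{2-c}}$ with $0<c<1$. Choose $w\asymp n^{1-c/3}$ and $\ell=\lceil n^{2-5c/6}\rceil$, so that $n^{2-c}=o(\ell)$ and $\ell=o(\tau^2)$. With the estimate from Step 2, always taken in $[0,m]$, define
$$\tilde\Phi=e^{2\pi\mathrm i\Omega_0\hat{\mathsf z}}\sum_{t<\ell}\frac{\big(2\pi\mathrm i\Omega_0(\mathsf z-\hat{\mathsf z})\big)^t}{t!}.$$
By (12), $|\Phi-\tilde\Phi|\le B^{-\eta\ell/2}$ outside $\mathcal E_w$. Everywhere, $|\tilde\Phi|\le B^{O(\ell)}$. Thus, for large $n$,
$$\mathbb E|\Phi-\tilde\Phi|\le B^{-\eta\ell/2}+B^{O(\ell)}\varepsilon^{\tau^2/5}\le B^{-n^{2-c}}.$$

The user's data take $B^{O(nw)}$ values, and the indicator of each value is a $j$-free product. Given that value, $\tilde\Phi$ is a polynomial in $\mathsf z$. Moreover, $\mathsf z$ is a sum of $m$ products of a left entry and a right entry. Expanding, $\tilde\Phi$ is a combination of $j$-free products whose absolute coefficients sum to at most $B^{O(nw+\ell)}=B^{O(n^{2-c/3})}$. So $\Phi$ is robust.

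The two spread parameters sum to $1+1/M$. Apply Proposition 1 to the good pair that maximizes $|\mathcal W||\mathcal W'|$ for each $n$. Together with (13), this gives $\log|\mathcal W|+\log|\mathcal W'|\le\Lambda+o(m)$ for every good pair. For the other pairs the sum is at most $2\Lambda$. This proves (16).

**Step 5: Adding up the uploads.** Pass to a subsequence on which the limits
$$x_i=\lim\frac{h_0-h_i}m,\qquad y_i=\lim\frac{h_0'-h_i'}m$$
exist. Both sequences are nondecreasing, with $x_0=y_0=0$. Put $\rho=\mu-\eta-1/s$, which is positive for small $\eta$. By (14)–(16),
$$a\ge\sum_{i=1}^M\frac Mi(x_i-x_{i-1}),\qquad b\ge\sum_{i=1}^M\frac Mi(y_i-y_{i-1}),\qquad x_i+y_{M+1-i}\ge\rho .$$
In particular, the interval $\mathcal J=(x_1,\rho-y_1)$ has length at least $\rho-(a+b)/M$, which is positive for large $M$.

For $\xi\in\mathcal J$, let $I(\xi)$ be the least $i$ with $x_i\ge\xi$, and let $I'(\xi)$ be the least $i$ with $y_i\ge\rho-\xi$. Since $x_M\ge\rho-y_1$, we have $2\le I\le M$. Since $x_{I-1}<\xi$, we have $y_{M+2-I}>\rho-\xi$, and so $I+I'\le M+2$. Also,
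$$a\ge M\int_{\mathcal J}\frac{d\xi}{I(\xi)},\qquad b\ge M\int_{\mathcal J}\frac{d\xi}{I'(\xi)}.$$
By Cauchy–Schwarz,
$$|\mathcal J|^2\Big(\frac1a+\frac1b\Big)\le\frac1M\int_{\mathcal J}(I+I')\,d\xi\le\Big(1+\frac2M\Big)|\mathcal J|.$$
Letting $M\to\infty$ and then $\eta\to0$ proves (i).

For (ii), keep only the $R+1$ servers of $S$, and let $a,b$ denote their total uploads. Any one of them can already be missing. By Markov's inequality, the conclusion of Step 1 therefore holds with $s=1$, $\mu=1-\eta$, and no $\sigma$ or hints. Steps 2–5 apply as before, except that the term $m/s$ disappears from (15). Now $\rho=1-2\eta$, and letting $\eta\to0$ proves (ii). ∎

## References

[1] J. Wang, Z. Jia, and S. A. Jafar, "Price of precision in coded distributed matrix multiplication: A dimensional analysis," arXiv:2105.07567, 2021.

[2] S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, "On the optimal recovery threshold of coded matrix multiplication," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

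[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[4] H. Jeong, A. Devulapalli, V. R. Cadambe, and F. Calmon, "ε-approximate coded matrix multiplication is nearly twice as efficient as exact multiplication," arXiv:2105.01973, 2021.

[5] L. Tang, K. Konstantinidis, and A. Ramamoorthy, "Erasure coding for distributed matrix multiplication for matrices with bounded entries," arXiv:1811.02144, 2018.

[6] K. Ozaki, Y. Uchino, and T. Imamura, "Ozaki Scheme II: A GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique," arXiv:2504.08009, 2025.

[7] P. Mazumder, A. Calotoiu, and T. Hoefler, "FP64 is all you want, INT8 is all you need, FP4/6/8 is all you have," arXiv:2609.37693, 2026.

[8] M. Liu, "Precision complexity of algebraic computation: From border rank to quantization and dropout," arXiv:2612.21447, 2026.

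[9] Z. Jia and S. A. Jafar, "Cross subspace alignment codes for coded distributed batch computation," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[10] O. Goldreich, D. Ron, and M. Sudan, "Chinese remaindering with errors," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[11] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[12] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

[13] C. Gentry, A. Sahai, and B. Waters, "Homomorphic encryption from learning with errors: Conceptually-simpler, asymptotically-faster, attribute-based," in *Proc. CRYPTO*, 2013.

[14] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, 1999.

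[15] A. Balasubramanian, H. D. Ly, S. Li, T. Liu, and S. L. Miller, "Secure symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[16] V. Guruswami, "List decoding with side information," in *Proc. IEEE Conf. Computational Complexity*, 2003.

[17] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.

[18] F. Manners, "True complexity and iterated Cauchy–Schwarz," arXiv:2109.05731, 2021.

[19] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, pp. 189–201, 1970.
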